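# Structured Actor-Critic Without Concave Utilities: A Dynamic Shapley–Folkman Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured methods for inventory and dispensing problems use concave value approximations, and their guarantees assume concave utilities. Indivisible requests break this assumption. We show that a concave critic can be nearly optimal without it. In our finite-horizon model, a $d$-dimensional inventory is changed additively by options from finite menus with arbitrary utilities. Information follows an exogenous finite Markov chain, and inventory-dependent rewards are concave and piecewise affine. We introduce a Bellman backup that preserves concavity, never overestimates, and makes errors that do not accumulate. The greedy policy of the resulting critic is within $(k+1)^2dDK$ of optimal. Here $D$ and $k\le d$ bound the diameter and dimension of the inventory changes in one menu, and $K$ is the total nonlinearity of the inventory-dependent rewards. If only the terminal reward is nonlinear, the bound is independent of the horizon. The critic can be learned from sample paths without a projection step. A second critic, built for one initial state and depending on the information history, achieves $5dDK$. As a bound on the distance to the convex relaxation, this is tight within a factor of ten in the $\ell_1$ norm. For one product, we give a randomized actor that follows any relaxed plan with the best possible error bound in convex order.

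## 1 Introduction

A public health organization that serves points-of-dispensing (PODs) must repeatedly weigh a present request against the future value of its stock. Wang and Jiang (2018) model this problem as a hierarchical Markov decision process (MDP). They solve it with a *structured actor-critic* method, whose critic is concave and whose actor follows a basestock rule. Both structures come from one assumption: the utility of each POD is concave in the quantity it receives. That assumption often fails.

**Example 1 (Naloxone).** Reversing an overdose can take several doses. A quantity too small to complete a treatment may be worth much less per dose than a full course.

**Example 2 (Vaccination Sessions).** A clinic may open only if it receives a minimum quantity of vaccine, together with syringes and diluent. Its request is an all-or-nothing bundle of several products.

In such models the value function is not concave. One can still force the critic to be concave, but each backup then makes an error. The usual bounds for approximate dynamic programming add up these errors, so the guaranteed loss grows linearly with the number of decisions even if only the terminal reward is nonlinear. This raises a basic question about the structured approach: *must the structure be present in the problem, or is it enough to impose it on the critic?*

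We show that it is enough to impose it, provided that individual decisions are of bounded size and that concavity is imposed in a particular way.

**Our Results.** The model has $d$ products, additive inventory dynamics, finite menus with arbitrary utilities, and exogenous finite-state information. Rewards that depend on the inventory are concave and piecewise affine.

- We define an *inner backup*, which maps concave functions to concave functions and lies below the true Bellman backup. After averaging over a fixed perturbation of the inventory, it dominates the backup of the convex relaxation (Proposition 2). Since this holds with no error term, it can be iterated any number of times.

- Our main result, Theorem 1, gives one concave critic for all states. Every greedy policy for it loses at most $(k+1)^2dDK$. Here $D$ and $k$ bound the diameter and dimension of a menu, and $K$ sums the nonlinearities of the inventory-dependent rewards. The horizon enters only through $K$, and the transition probabilities do not enter at all. Theorem 3 shows that the critic can be learned from independent sample paths.

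- Theorem 2 replaces $(k+1)^2$ by $5$, using a history-dependent critic built for one initial state. In particular, the optimal value function is within $5dDK$ of a concave function. This order is optimal in the $\ell_1$ norm.

- For one product, Theorem 4 implements any relaxed plan with an inventory error that is dominated in convex order by the uniform law on $[-D,D]$. No smaller law works, even for a single decision. This removes the concavity assumption from the model of Wang and Jiang, at a cost per period that does not depend on the number of PODs.

These results concern structure and convergence. We make no claim about running time.

Section 2 reviews related work and Section 3 sets up the model. Section 4 contains the main theorem, and Section 5 gives the learning algorithm. Section 6 treats one product. Complete proofs are in Appendix A.

## 2 Literature Review

Concave value approximations underlie stochastic dual dynamic programming (Pereira and Pinto, 1991) and the slope-learning methods of Powell et al. (2004) and Nascimento and Powell (2009). Batch demands are known to destroy concavity (Lee and Hersh, 1993; Papastavrou et al., 1996). Exact methods for nonconvex multistage programs respond by enlarging the state or the class of cuts (Zou et al., 2019; Zhang and Sun, 2022). We keep the original state and affine cuts, and we bound the resulting loss. Lower bounds from Bellman inequalities are standard; see de Farias and Van Roy (2003).

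The Shapley–Folkman theorem shows that the nonconvexity of a sum of sets does not grow with the number of summands (Starr, 1969; Aubin and Ekeland, 1976). Its rounding step looks at all summands together, so it does not give a nonanticipative policy. We use the related fact that a set plus $k$ times its convex hull is convex in dimension $k$ (Schneider, 1975).

The closest technical work is in discrepancy theory. For a menu of two opposite vectors with zero utilities, the inner backup acts on superlevel sets as the transform of Banaszczyk (1998). Guo et al. (2026) control that transform through the stability of a density under translation, and Ercan (2026) applies such transforms to epigraphs to balance vectors in convex order. Kulkarni et al. (2024) use the transform on trees to choose random signs online with subgaussian partial sums. Their theorem can be combined with the bitwise rounding of Lovász et al. (1986) to round a relaxed plan at random, so a horizon-free relaxation gap is within reach of known tools.

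Such a rounding gives neither a concave critic nor a greedy policy. To our knowledge, Theorem 1 is the first result to give a concave solution of the Bellman inequalities, and hence a deterministic Markov policy, with a horizon-free guarantee for arbitrary utilities. The step that makes this possible is an inequality for general menus that holds at every inventory level and for every relaxed decision at once.

## 3 Model Formulation

### 3.1 The Dispensing and Inventory MDP

There are $N$ decision epochs $t=0,\dots,N-1$. The information process $\{W_t\}$ is a finite Markov chain that is not affected by decisions. It need not be time-homogeneous and may record its own past, so every finite scenario tree is covered. We write $\mathbf E_w$ for expectation given $W_t=w$.

At epoch $t$, the decision-maker sees the inventory $X_t\in\mathbb R^d$ and the state $W_t=w$. She picks an option $(y,u)$ from a finite nonempty *menu* $A_t(w)\subset\mathbb R^d\times\mathbb R$. The inventory becomes $X_{t+1}=X_t+y$, and she earns $u+h_t(X_{t+1},w)$.

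The utilities $u$ are arbitrary. The function $h_t(\cdot,w)$ collects holding costs, salvage values, and penalties for shortage or overflow. We assume that it is *polyhedral*, by which we mean a minimum of finitely many affine functions. Hard constraints are treated in Corollary 1 and Section 6.

For a compact set $A$, let
$$B_Af(x)=\max_{(y,u)\in A}\{u+f(x+y)\}.$$
The optimal values satisfy $V_N=0$ and
$$\tilde V_t(x,w)=h_t(x,w)+\mathbf E_w[V_{t+1}(x,W_{t+1})],\qquad V_t(\cdot,w)=B_{A_t(w)}\tilde V_t(\cdot,w).\tag{1}$$
We write $V^\pi_t$ for the value of a policy $\pi$. Fix any norm $\|\cdot\|$ on $\mathbb R^d$.

**Assumption 1.** In every menu, the vectors $y$ are at most $D>0$ apart and lie in an affine subspace of dimension at most $k$, where $k\ge1$ is an integer.

One can always take $k=d$. An all-or-nothing bundle has $k=1$, however many products it contains.

Let $\kappa_t$ be the smallest number such that each $h_t(\cdot,w)$ is the sum of a linear function and a $\kappa_t$-Lipschitz function. The *total nonlinearity* is $K=\sum_t\kappa_t$. Linear holding costs contribute nothing to it.

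### 3.2 The Convex Relaxation

The relaxation replaces each menu by its convex hull $S_t(w)$. Its value functions $V^c_t$ are concave, and $V_t\le V_t^c$.

A *plan* assigns to each information history a distribution $\mu_t$ on the current menu. The mean $(\bar y_t,\bar u_t)$ of $\mu_t$ moves a *virtual inventory*, with $\bar X_0=x_0$ and $\bar X_{t+1}=\bar X_t+\bar y_t$. The value of the plan is $\mathbf E\sum_t[\bar u_t+h_t(\bar X_{t+1},W_t)]$. The largest value of a plan is $V^c_0(x_0,w_0)$.

## 4 Structural Properties

**Definition 1 (Concave critic).** A *concave critic* is a family of polyhedral functions $L_t(\cdot,w)$ with $L_N=0$. Its postdecision form is $\tilde L_t=h_t+\mathbf E_wL_{t+1}$. The critic is *sound* if $L_t(\cdot,w)\le B_{A_t(w)}\tilde L_t(\cdot,w)$ for all $t$ and $w$. A policy is *greedy* if it always picks an option that maximizes $u+\tilde L_t(X_t+y,W_t)$.

**Proposition 1.** *If $L$ is sound and $\pi$ is greedy, then $L_t\le V_t^\pi$ for all $t$.*

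*Proof.* If $L_{t+1}\le V_{t+1}^\pi$, the greedy option gives $V^\pi_t\ge B_{A_t(w)}\tilde L_t\ge L_t$. ∎

Sound critics are easy to find. The difficulty is to find one that does not fall further behind at each epoch.

**Definition 2 (Inner backup).** For a menu $A$ with convex hull $S$, let
$$I_Af(x)=\max_{(y,u)\in S}\ \min_{(y',u')\in S}\Big\{(k+1)u-ku'+f\big(x+(k+1)y-ky'\big)\Big\}.\tag{2}$$

Thus the decision-maker takes $k+1$ copies of a relaxed option, and an adversary takes back $k$ copies of another. Directly from (2), for any $(\bar y,\bar u)$,
$$I_Af(x)=\bar u+I_{A-(\bar y,\bar u)}f(x+\bar y).\tag{3}$$

We measure the inner backup by its averages. For $\sigma>0$, let $Z$ have density $\rho(z)\propto e^{-\|z\|/\sigma}$ on $\mathbb R^d$, and write $f^\sigma(x)=\mathbf Ef(x+Z)$. The vector $Z$ is symmetric, and $\|Z\|$ has a gamma distribution. Hence
$$\mathbf EZ=0,\qquad \mathbf E\|Z\|=d\sigma,\qquad e^{-\|y\|/\sigma}\le\frac{\rho(z+y)}{\rho(z)}\le e^{\|y\|/\sigma}.\tag{4}$$

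**Lemma 1.** *Let $f$ be polyhedral. Suppose that $S=\operatorname{conv}A$ contains the origin and that $\|y\|\le\delta$ for all $(y,u)\in S$. Let $H(p)=\max_{(y,u)\in S}(u+p\cdot y)\ge0$. If $c=(k+1)e^{-(k+1)\delta/\sigma}-k\ge 0$, then for every $x$,*
$$(I_Af)^\sigma(x)\ \ge\ f^\sigma(x)+c\,\mathbf E\,H(\nabla f(x+Z)).$$

*Sketch of Proof.* The adversary lowers each affine piece of $f$ by $kH(p)$, where $p$ is its gradient. The decision-maker then raises each surviving piece by $(k+1)H(p)$, on a translate of the region where it is active. These translates are disjoint, and translation changes their probabilities only slightly. See Appendix A.1. ∎

**Proposition 2.** *Let $A$ satisfy Assumption 1, let $S=\operatorname{conv}A$, and let $f$ be polyhedral. Then:*

1. *$I_Af$ is polyhedral, and in particular concave;*
2. *$I_Af\le B_Af$;*
3. *if $\sigma\ge(k+1)^2D$, then $(I_Af)^\sigma\ge B_S(f^\sigma)$.*

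The proof is in Appendix A.2. Part 2 places the inner backup below the true backup. Part 3 places its average above the relaxed backup of the average.

Let $V^{c,\sigma}_t$ be the value of the relaxation when every $h_t$ is replaced by $h_t^\sigma$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\sigma=(k+1)^2D$. Define*
$$L_N=0,\qquad L_t(\cdot,w)=I_{A_t(w)}\tilde L_t(\cdot,w).\tag{5}$$
*Then $L$ is a sound concave critic. For every greedy policy $\pi$, and at every epoch and state,*
$$V_t^c-(k+1)^2dD\sum_{\tau\ge t}\kappa_\tau\ \le\ V_t^{c,\sigma}\ \le\ L_t\ \le\ V_t^\pi\ \le\ V_t\ \le\ V^c_t.$$

*Proof.* Parts 1 and 2 of Proposition 2 show that $L$ is a sound concave critic. Proposition 1 then gives $L_t\le V^\pi_t$.

We show $L_t^\sigma\ge V_t^{c,\sigma}$ by backward induction. Both sides vanish at $t=N$. Averaging over $Z$ commutes with $\mathbf E_w$, so the induction hypothesis gives
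$$\tilde L_t^\sigma=h_t^\sigma+\mathbf E_wL_{t+1}^\sigma\ \ge\ h_t^\sigma+\mathbf E_wV^{c,\sigma}_{t+1}.$$
By part 3 of Proposition 2, $L_t^\sigma\ge B_{S_t(w)}\tilde L^\sigma_t\ge V_t^{c,\sigma}$. Since $L_t$ is concave and $\mathbf EZ=0$, Jensen's inequality gives $L_t\ge L^\sigma_t$.

Finally, (4) gives $h_\tau^\sigma\ge h_\tau-\kappa_\tau d\sigma$, which proves the first inequality. ∎

The bound $V^{c,\sigma}\le V^\pi$ says that all the nonconcavity in the utilities costs no more than one perturbation of the inventory. The size of this perturbation does not grow with time.

Basestock structure also survives. Suppose consecutive epochs share the same information and have no inventory reward between them. Chaining the soundness inequalities shows that they may be decided jointly, by maximizing their total utility plus the last postdecision critic. For one product, an order of up to $R$ units at unit price $c_w$ is such a group, with $R$ menus $\{(0,0),(1,-c_w)\}$. The joint decision maximizes $-c_wy+\tilde L_t(x+y,w)$ over $y\in\{0,\dots,R\}$. For integer $x$, concavity lets us take this to be an order-up-to rule, capped at $R$ units.

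The next corollary treats stock constraints. Its proof is in Appendix A.3.

**Corollary 1.** *Suppose Assumption 1 holds in the $\ell_1$ norm, and let $\sigma=(k+1)^2D$.*

1. *Suppose the initial stock is a nonnegative integer vector, the stock must stay nonnegative, and there are no inventory rewards. Each menu contains $(0,0)$, and every other option removes a nonnegative integer bundle for a utility in $[0,u_{\max}]$. Then the critic (5) for a suitable terminal penalty yields a feasible deterministic policy that is within $d\sigma u_{\max}/2$ of optimal.*

2. *Suppose each $h_t$ is an affine function minus $\kappa\operatorname{dist}(x,[0,R]^d)$, and let $b\ge0$. Then a greedy policy for (5) earns at least the value of any plan that keeps $\bar X_t$ in $[b,R-b]^d$, minus $N\kappa d\sigma e^{-b/\sigma}$.*

The factor $(k+1)^2$ can be replaced by a constant if the critic has to serve only one plan.

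**Theorem 2.** *Suppose Assumption 1 holds, and fix $(x_0,w_0)$. There is a sound concave critic, with the information history as its information state, whose greedy policies earn at least $V_0^c(x_0,w_0)-5dDK$. Consequently,*
$$0\le V_0^c-V_0\le5dDK\qquad\text{at every state}.$$
*In the $\ell_1$ norm, for all $d$, $D$ and $K$, there is a model with $k=1$ in which $V_0^c-V_0=dDK/2$ at some state. In this model, $V_0$ is at uniform distance at least $dDK/4$ from every concave function.*

*Sketch of Proof.* Draw two options independently from the optimal plan, apply the inner backup to this pair, and average over the draw. The random midpoint of the pair causes a loss. The gain term in Lemma 1 is large enough to pay for it. See Appendix A.4. ∎

## 5 The Structured Actor-Critic Method

### 5.1 Overview of the Main Idea

Take $f(x)=-|x|$ and the menu $\{(1,0),(-1,0)\}$. The true backup $-\big||x|-1\big|$ has two peaks. Its concave envelope fills the valley between them, and so promises a value at $x=0$ that no option delivers. The inner backup is $-\max\{|x|-1,1\}$, which instead cuts off both peaks.

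This function is below $f$ when $|x|<1$, but it exceeds $f$ by one when $|x|\ge2$. Under a wide enough averaging density, the gain outweighs the loss. Since the inner backup is always concave, its sample averages are concave too, and no projection is needed.

### 5.2 Algorithm Description

The algorithm uses the menus and inventory rewards, but not the transition probabilities. It tracks estimates $\bar L_t(\cdot,w)$ of the postdecision critic, which start at zero.

**Algorithm 1.** For each iteration $m=1,2,\dots$:

1. Observe a new independent path $w_0,\dots,w_{N-1}$ of the information process, started at the fixed state $w_0$.
2. For $t=N-1,\dots,0$, form the observation
$$\hat L_t=h_t(\cdot,w_t)+I_{A_{t+1}(w_{t+1})}\bar L_{t+1}(\cdot,w_{t+1}),$$
omitting the last term when $t=N-1$. If $j$ of the paths so far have visited $(t,w_t)$, update
$$\bar L_t(\cdot,w_t)\leftarrow(1-1/j)\,\bar L_t(\cdot,w_t)+\hat L_t/j.$$
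3. Let the actor choose an option that maximizes $u+\bar L_t(x+y,w)$.

### 5.3 Convergence Analysis

**Theorem 3.** *Suppose Assumption 1 holds, and let $L$ be the critic (5). Almost surely, $\bar L_t(\cdot,w)\to\tilde L_t(\cdot,w)$ uniformly on bounded sets, for every $(t,w)$ of positive probability. For each $x_0$, almost surely, every actor from some iteration onward has value at least $V_0(x_0,w_0)-(k+1)^2dDK$.*

The proof is a backward induction and is given in Appendix A.5.

## 6 Case Study: Dispensing a Single Product

### 6.1 An Actor with an Optimal Error Bound

Let $d=1$. Call an option a *contact option* if it lies on the upper boundary of the convex hull of its menu. In this section, $D$ need only bound the distance between the $y$-coordinates of consecutive contact options. The menus themselves may be large.

The *quantile actor* follows a given plan. It tracks the error $e_t=X_t-\bar X_t$, starting from $e_0=0$. It also tracks the distribution function $F_t$ of this error given the information history. At epoch $t$ it does the following.

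1. It finds consecutive contact options with $y^-\le\bar y_t\le y^+$, and writes $\bar y_t=(1-p)y^-+py^+$.
2. It draws $U$ uniformly from $[F_t(e_t-),F_t(e_t)]$.
3. It takes $y^+$ if $U<p$, and $y^-$ otherwise.

If $\bar y_t$ is the coordinate of a contact option, the actor simply takes that option. The actor needs no knowledge of the transition probabilities.

**Theorem 4.** *Let $\xi$ be uniform on $[-D,D]$. For every plan and every $t$, conditionally on the whole information path, the quantile actor satisfies*
$$\mathbf E\,u_t\ge\bar u_t,\qquad \mathbf E\,\varphi(e_t)\le\mathbf E\,\varphi(\xi)\ \text{ for all convex }\varphi,\qquad |e_t|<D.$$
*Conversely, if some actor satisfies the middle inequality in all one-epoch models with an integrable $\xi'$ in place of $\xi$, then $\xi'$ dominates $\xi$ in convex order.*

The proof is in Appendix A.6. In this sense, rounding any number of decisions is no harder than rounding one. A bounded error is special to one dimension: for online signing in the plane, the largest error over $N$ steps can be forced to be of order $\sqrt{\log N}$ (Kulkarni et al., 2024, Theorem 4).

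### 6.2 The Hierarchical Model

In the model of Wang and Jiang (2018), a manager buys stock in each of $T$ periods and releases an integer allotment $x\le R_{\max}$. A coordinator dispenses the allotment to $n$ arriving PODs, and what remains of it is not returned. Let $U(x)$ be the coordinator's optimal value in a given information state.

We allow arbitrary nondecreasing POD utilities on $\{0,\dots,R_{\max}\}$. The *concavified model* replaces each utility by its least concave majorant, and we write $U^c$ for its lower-level value. By Propositions 1 and 2 of Wang and Jiang, the concavified model has discretely concave values and an optimal basestock replenishment rule.

Let $D$ be the largest distance between consecutive points at which a utility meets its majorant. Let $\lambda$ be the largest slope of the majorants.

**Corollary 2.** *For every allotment $x$,*
$$U^c\big((x-D+1)^+\big)\le U(x)\le U^c(x).$$
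*The optimal upper-level policy of the concavified model, combined with the quantile actor, is feasible and is within $T(D-1)\lambda$ of optimal in the original model.*

The proof is in Appendix A.7. The bound does not depend on $n$ or $R_{\max}$ other than through $D$ and $\lambda$. It vanishes for concave utilities, where $D=1$. The shift $D-1$ cannot be reduced, as one all-or-nothing request of size $D$ shows at $x=D-1$.

### 6.3 Extensions

In the Euclidean norm, Theorem 1 also covers discounting and linear decay. Replace $V_{t+1}(x,\cdot)$ in (1) by $\gamma V_{t+1}(Mx,\cdot)$, where $\gamma\in[0,1]$ and $M=M_t(w)$ has operator norm at most one. Make the same change in the critic and the relaxation.

The matrix $M$ is a convex combination of orthogonal matrices, and the law of $Z$ is invariant under each of them. Hence $\mathbf Ef(Mx+MZ)\ge f^\sigma(Mx)$ for concave $f$. This is the only additional inequality needed in the induction. The loss bound becomes $(k+1)^2dD\sum_t\gamma^t\kappa_t$.

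## 7 Conclusions

For additive inventory dynamics with exogenous information, concave utilities are not needed for a concave critic to work. The inner backup gives a critic whose greedy policy has a loss governed by the size of one decision and the nonlinearity of the inventory rewards.

Three questions remain open. We do not know whether the factor $(k+1)^2$ is necessary for a single critic that serves all initial states. We do not know whether the greedy policy for $V^c$ itself has a comparable guarantee. Finally, the number of affine pieces in (5) may grow quickly, and it would be useful to compress the critic while keeping Proposition 2.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $f=\min_j\ell_j$, where the affine functions $\ell_j$ have distinct gradients $p_j$. Exchanging two minima gives
$$g(z):=\min_{(y',u')\in S}\{f(z-ky')-ku'\}=\min_jm_j(z),\qquad m_j=\ell_j-kH(p_j).\tag{6}$$
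The inner backup is $G(z)=\max_{(y,u)\in S}\{(k+1)u+g(z+(k+1)y)\}$.

Let $C_j$ be the open set on which $m_j$ is strictly smaller than every other $m_i$. These sets are disjoint, and they cover $\mathbb R^d$ up to finitely many hyperplanes. Put $Y=x+Z$ and
$$Q=\sum_jH(p_j)\,\mathbf P(Y\in C_j).$$

*The loss.* On $C_j$ we have $f-g\le\ell_j-m_j=kH(p_j)$. Hence $\mathbf E(f-g)(Y)\le kQ$.

*The gain.* Since $g\le m_j$, we have $G\le m_j+(k+1)H(p_j)$ everywhere. Let $(y_j,u_j)\in S$ attain $H(p_j)$, and put $C_j'=C_j-(k+1)y_j$. For $z\in C_j'$,
$$G(z)\ge(k+1)u_j+m_j(z+(k+1)y_j)=m_j(z)+(k+1)H(p_j).$$
So equality holds on the open set $C'_j$, and $G$ has gradient $p_j$ there. The gradients are distinct, so the sets $C_j'$ are disjoint.

On $C'_j$ we have $G-g\ge(k+1)H(p_j)$. Everywhere we have $G\ge g$, because $0\in S$. By (4), $\mathbf P(Y\in C_j')\ge e^{-(k+1)\delta/\sigma}\mathbf P(Y\in C_j)$. Therefore
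$$\mathbf E(G-g)(Y)\ge(k+1)e^{-(k+1)\delta/\sigma}Q.$$

Subtracting the loss gives $\mathbf E(G-f)(Y)\ge cQ$. Finally, suppose $z\in C_j$ and $f(z)=\ell_i(z)$. Then $m_j(z)\le m_i(z)$ and $\ell_i(z)\le\ell_j(z)$, which together give $H(p_j)\ge H(p_i)$. Thus $Q\ge\mathbf EH(\nabla f(Y))$. ∎

### A.2 Proof of Proposition 2

*Part 1.* Formula (6) holds whether or not $0\in S$, so $g$ is polyhedral. The function $I_Af$ is finite. Its hypograph is the Minkowski sum of the hypograph of $g$ and a polytope, so it is polyhedral.

*Part 2.* Take $(y,u)\in S$. Among the distributions on $A$ whose mean inventory change is $y$, choose one that maximizes mean utility and is a basic solution of this linear program. Its mean utility is some $u^*\ge u$. Its support has at most $k+1$ options, since the constraints have rank at most $k+1$.

Some option $(y_0,u_0)$ therefore has weight at least $1/(k+1)$. It follows that
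$$(k+1)(y,u^*)=(y_0,u_0)+k(y',u')\qquad\text{for some }(y',u')\in S.$$
With this choice of $(y',u')$, the expression in (2) is at most $u_0+f(x+y_0)\le B_Af(x)$.

*Part 3.* Fix $(\bar y,\bar u)\in S$. The hull of $A-(\bar y,\bar u)$ contains the origin, so Lemma 1 applies with $\delta=D$, because
$$(k+1)e^{-(k+1)D/\sigma}\ge(k+1)\Big(1-\frac1{k+1}\Big)=k.$$
By (3), $(I_Af)^\sigma(x)\ge\bar u+f^\sigma(x+\bar y)$. Now maximize over $(\bar y,\bar u)$. ∎

### A.3 Proof of Corollary 1

*Part 1.* Drop the stock constraint, and add the terminal reward $h_{N-1}(x)=-u_{\max}\sum_i(-x_i)^+$. Since $(-x_i)^+=(|x_i|-x_i)/2$, we have $K\le u_{\max}/2$. Feasible policies pay no penalty, so the penalized optimum is at least the constrained optimum.

Run a greedy policy for the penalized model on a book inventory. If its chosen bundle is not physically available, decline the request but still debit the book. Physical stock is always at least book stock. So each such refusal raises the book shortfall $\sum_i(-x_i)^+$ by at least one, while it loses at most $u_{\max}$ in utility. The shortfall never decreases. The realized utility is therefore at least the penalized payoff, and Theorem 1 applies.

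*Part 2.* In the $\ell_1$ norm, the coordinates of $Z$ have Laplace distributions, with $\mathbf E(Z_i-b)^+=\frac\sigma2e^{-b/\sigma}$. Hence $h_t^\sigma\ge h_t-\kappa d\sigma e^{-b/\sigma}$ on $[b,R-b]^d$. Apply the inequality $V_0^{c,\sigma}\le V_0^\pi$. ∎

### A.4 Proof of Theorem 2

Let $\mu$ be a distribution on a menu $A$, with mean $(\bar y,\bar u)$. Define
$$J_\mu f=\sum_{a,a'\in A}\mu(a)\mu(a')\,I_{\{a,a'\}}f,$$
where each pair is backed up with $k=1$. By Proposition 2, $J_\mu f$ is polyhedral and $J_\mu f\le B_Af$.

**Lemma 2.** *If $f$ is polyhedral and $\sigma=5D$, then $(J_\mu f)^\sigma(x)\ge\bar u+f^\sigma(x+\bar y)$ for every $x$.*

*Proof.* By (3), we may assume $(\bar y,\bar u)=0$. Then $\|y\|\le D$ on the hull of $A$. Put $\varepsilon=1/5$ and $Y=x+Z$. For an option $a=(y_a,u_a)$, let $\eta_a=u_a+\nabla f(Y)\cdot y_a$. Note that $\sum_a\mu(a)\eta_a=0$.

Fix a pair $a,a'$, with midpoint $(y_m,u_m)$ and half-difference $(y_v,u_v)$. Center the pair using (3), and apply Lemma 1 with $k=1$ and $\delta=D/2$. This gives
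$$\mathbf E\,I_{\{a,a'\}}f(Y)\ge u_m+\mathbf Ef(Y+y_m)+(2e^{-\varepsilon}-1)\,\mathbf E\big|u_v+\nabla f(Y+y_m)\cdot y_v\big|.$$
By (4), the density of $Y+y_m$ relative to that of $Y$ lies in $[e^{-\varepsilon},e^\varepsilon]$. So the last expectation is at least $\frac12e^{-\varepsilon}\mathbf E|\eta_a-\eta_{a'}|$. Concavity and the same density bound give
$$u_m+\mathbf Ef(Y+y_m)-\mathbf Ef(Y)\ \ge\ \mathbf E\big[u_m+\nabla f(Y+y_m)\cdot y_m\big]\ \ge\ \mathbf E\,\frac{\eta_a+\eta_{a'}}2-(e^\varepsilon-1)\,\mathbf E\Big|\frac{\eta_a+\eta_{a'}}2\Big|.$$

Now average over independent $a,a'\sim\mu$. The first term on the right averages to zero. The average of $|\eta_a+\eta_{a'}|/2$ is at most that of $|\eta_a|$. By Jensen's inequality, this is at most the average of $|\eta_a-\eta_{a'}|$. Hence $\mathbf EJ_\mu f(Y)-\mathbf Ef(Y)$ is at least the average of $\mathbf E|\eta_a-\eta_{a'}|$ times
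$$\tfrac12e^{-\varepsilon}(2e^{-\varepsilon}-1)-(e^\varepsilon-1)>0.26-0.23>0.\qquad∎$$

*The upper bound.* Take an optimal plan $\{\mu_t\}$ from $(x_0,w_0)$. Use the information history as the information state, and set $L_N=0$ and $L_t=J_{\mu_t}\tilde L_t$. This is a sound concave critic. Lemma 2 gives
$$L_t^\sigma(\bar X_t)\ge\bar u_t+h_t^\sigma(\bar X_{t+1},W_t)+\mathbf E\big[L^\sigma_{t+1}(\bar X_{t+1})\mid W_0,\dots,W_t\big].$$
Take expectations and sum over $t$. With Jensen's inequality and (4), we obtain
$$L_0(x_0)\ge L_0^\sigma(x_0)\ge V_0^c(x_0,w_0)-d\sigma K.$$
Proposition 1 completes the bound.

*The lower bound.* Take $N=d$, and offer the menu $\{(0,0),(D\mathbf e_i,0)\}$ at epoch $i-1$, where $\mathbf e_i$ is the $i$th unit vector. Let the only inventory reward be the terminal reward $-K\|x\|_1$. Then
$$V_0(x)=-K\sum_i\min\{|x_i|,|x_i+D|\}.$$
This vanishes at $0$ and at $-D\mathbf 1$. At their midpoint it equals $-dDK/2$, while $V_0^c$ equals zero. A concave function within $\eta$ of $V_0$ must therefore satisfy $-\eta\le-dDK/2+\eta$. ∎

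### A.5 Proof of Theorem 3

We use backward induction on $t$. The claim is immediate for $t=N-1$.

By (2), $|I_Af(x)-I_Af'(x)|$ is at most the supremum of $|f-f'|$ over a ball of fixed radius around $x$. So, by the induction hypothesis, the observation at a visit to $(t,w)$ equals
$$h_t(\cdot,w)+I_{A_{t+1}(w_{t+1})}\tilde L_{t+1}(\cdot,w_{t+1})$$
plus an error that tends to zero uniformly on bounded sets. The running average of these errors also tends to zero.

A state of positive probability is visited infinitely often. The empirical distribution of its finitely many successors converges almost surely to the true one. Hence $\bar L_t(\cdot,w)\to\tilde L_t(\cdot,w)$ uniformly on bounded sets.

Only finitely many states can be reached from $(x_0,w_0)$, and each has finitely many options. From some iteration onward, every option that is greedy for $\bar L$ at one of these states is therefore greedy for $\tilde L$. Theorem 1 now applies. ∎

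### A.6 Proof of Theorem 4

Condition on the information path. For an integrable variable $e$ with quantile function $Q$, let $G(r)=\int_r^1Q$. This function is concave. Moreover, $G(1-\alpha)$ is the largest value of $\mathbf E[e;\mathcal E]$ over events $\mathcal E$ of probability $\alpha$ on an atomless probability space.

For variables with equal means, convex order is equivalent to pointwise order of these functions (Shaked and Shanthikumar, 2007, Theorem 3.A.5). The function for $\xi$ is $Dq(r)$, where $q(r)=r(1-r)$.

We prove by induction that $e_t$ has mean zero and satisfies $G\le Dq$. This is clear for $e_0=0$. The variable $U$ is uniform on $(0,1)$, and $e_t=Q(U)$. With $s=y^+-y^-\le D$,
$$e_{t+1}=Q(U)+s\,(\mathbf 1\{U<p\}-p).$$
Thus $e_{t+1}$ has mean zero. Also $\mathbf Eu_t=(1-p)u^-+pu^+\ge\bar u_t$, since both options lie on the upper boundary of the hull.

The variable $e_{t+1}$ is nondecreasing in $U$ on each of $(0,p)$ and $(p,1)$. A maximizing event of probability $\alpha$ can therefore be taken to be $\{U\in(l,p)\cup(r,1)\}$, with $l\le p\le r$ and $\alpha=p-l+1-r$. The expectation of $e_{t+1}$ on this event is
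$$G(l)-G(p)+G(r)+s\big[(1-p)(p-l)-p(1-r)\big].\tag{7}$$
The bracket equals $(p-l)(r-p)-l(1-r)$. So the last term of (7) is at most $D(p-l)(r-p)$.

Write $p=(1-\beta)l+\beta r$ with $\beta\in[0,1]$. Then $\beta l+(1-\beta)r=1-\alpha$. By the concavity of $G$ and the induction hypothesis,
$$\begin{aligned}G(l)-G(p)+G(r)&\le\beta G(l)+(1-\beta)G(r)\\&\le D\big[\beta q(l)+(1-\beta)q(r)\big]\\&=D\big[q(1-\alpha)-(p-l)(r-p)\big].\end{aligned}$$
Hence (7) is at most $Dq(1-\alpha)$, which completes the induction.

The error has finite support. An atom of mass $\alpha>0$ in $[D,\infty)$ would give $G(1-\alpha)\ge D\alpha>Dq(1-\alpha)$, which is impossible. The same argument applies to $-e_t$. Thus $|e_t|<D$.

For the converse, take the menu $\{(0,0),(D,0)\}$ and the plan $\bar y=pD$. Domination by $\xi'$ forces the error to have the mean of $\xi'$. Taking $p=0$ and $p=1$ shows that this mean is both nonnegative and nonpositive, so it is zero. For general $p$, the error must then equal $(1-p)D$ with probability $p$ and $-pD$ otherwise. Its function $G$ equals $Dq(1-p)$ at $1-p$. Since $p$ is arbitrary, the function for $\xi'$ is at least $Dq$ everywhere. ∎

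### A.7 Proof of Corollary 2

The bound $U\le U^c$ is immediate. If $x<D-1$, dispensing nothing earns $U^c(0)$.

Otherwise, take as the plan an optimal policy of the concavified model for the allotment $x-D+1$. Follow it with the quantile actor, keeping $D-1$ extra units in reserve. The error is an integer, so Theorem 4 gives $|e_t|\le D-1$. The real stock is the virtual stock plus $D-1+e_t$, which is nonnegative. The expected utility is at least $U^c(x-D+1)$.

Withholding one unit from a policy of the concavified model costs at most $\lambda$, so $U^c$ has slopes at most $\lambda$. The actor therefore earns at least $U^c(x)-(D-1)\lambda$ in each period.

Upper-level costs and transitions do not depend on lower-level outcomes. Summing over the $T$ periods gives a value within $T(D-1)\lambda$ of the concavified optimum, which is at least the original optimum. ∎
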